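\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Cor}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\calC}{\mathcal C}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\rn}{\varrho_{\mathrm{norm}}}
\newcommand{\rs}{\varrho^{\mathrm{static}}}
\newcommand{\rsn}{\varrho^{\mathrm{static}}_{\mathrm{norm}}}

\title{\bf A Short Proof of the Convergence Bounds\\ for Discrete MDL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Poland and Hutter proved that two-part Minimum Description Length (MDL)
predictions converge to the true probabilities whenever the true measure
$\mu$ belongs to a countable class of semimeasures. For each of four MDL
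predictors, they bound the total expected quadratic and Hellinger loss by a
constant times the inverse prior weight $w_\mu^{-1}$. Their proof passes from
one predictor to the next, and the constant grows from 2 to 8, 21, and 32. We
give a direct proof. One elementary inequality for a potential function treats
all four predictors at once and bounds their Hellinger loss by
$2(w_\mu^{-1}-1)$, which static MDL can attain. A second potential bounds the
Kullback-Leibler loss of normalized dynamic MDL by $w_\mu^{-1}-1$, where the
constant is again optimal. Together, these imply the theorem of Poland and
Hutter in full.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Predict the future with the model that best compresses the past. This is the
advice of the Minimum Description Length (MDL) principle \cite{WB68,Ris78}. In
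its two-part form, the description of the model counts toward the code length,
so that MDL selects a model of maximal posterior probability.

How much error does a learner accumulate by following this advice? Suppose
that the model class is countable and contains the true distribution $\mu$
with prior weight $w_\mu$. The Bayes mixture then has total expected square
error at most $\ln w_\mu^{-1}$ \cite{Sol78}. Poland and Hutter
\cite{PH04,PH05} showed that the total error of MDL is finite too, and of
order $w_\mu^{-1}$ in the worst case. Their main result
\cite[Cor.~14]{PH05} bounds the quadratic and the Hellinger loss of four
predictors by $c\,w_\mu^{-1}$. The table lists their constants $c$ and the
ones proved here.

\begin{center}
\begin{tabular}{l|c|cc}
 & \cite{PH05} & \multicolumn{2}{c}{this paper}\\
predictor & both losses & quadratic & Hellinger\\ \hline
normalized dynamic & 2 & 1 & 1\\
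dynamic & 8 & 8 & 2\\
static & 21 & 8 & 2\\
normalized static & 32 & 8 & 2
\end{tabular}
\end{center}

\noindent
For the first row they also obtain the finer bound
$w_\mu^{-1}+\ln w_\mu^{-1}$, valid even for the Kullback-Leibler loss
\cite[Thm.~7 and its proof]{PH05}. They then work down the table, estimating
the distance between consecutive predictors and applying the triangle
inequality. Static MDL, the rule stated in our opening sentence, is thus
reached only by way of two other predictors.

We know of no other proof of these bounds. The version for regression
\cite{PH05b} follows the same route. Hutter \cite{Hut09} proves almost sure
convergence in total variation by a different method, which gives no
cumulative bound. Milovanov \cite{Mil20} bounds the square error directly, but
inflates the complexity penalty. Li, Mao, Teng, and Yang \cite{LMTY26} treat
inflated penalties by telescoping the affinity between $\mu$ and each rival
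model. For the standard penalty, they invoke the theorem of Poland and Hutter
with its constant 21.

In this work we show that the affinity does handle the standard penalty, once
it is subtracted from the maximal weighted likelihood $\varrho$. With
$\varrho$ suitably scaled, the \emph{potential}
\[
  \varrho-\sqrt{\mu\varrho}
\]
gains, in each step, at least half the expected Hellinger loss of any of the
four predictors. It can gain no more than $w_\mu^{-1}-1$ in total. This
potential and its one-step inequality are the new ingredients. The others are
known. Affinities have been used to compare measures since Kakutani
\cite{Kak48}; see \cite{BC91} for MDL and \cite{Vov87,HM07} for sequence
prediction. The observation that, for classes of measures, the mass of
$\varrho$ increases and can be telescoped is due to Poland and Hutter, and our
proof of the Kullback-Leibler bound is a condensed form of theirs. A potential
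of a different kind, based on entropy, appears in Poland's analysis of
stochastic model selection \cite{Pol06}.

Sections \ref{secNot} and \ref{secPred} introduce the losses and the
predictors. Section \ref{secAll} proves the bound common to all four
predictors, and Section \ref{secKL} the sharper one for normalized dynamic
MDL. Applications follow in Section \ref{secApp} and a discussion in Section
\ref{secDisc}. The proofs use no result from the literature.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and Prerequisites}\label{secNot}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\calX^*$ be the set of strings over a finite alphabet $\calX$, with empty
string $\epsilon$. A function $\nu:\calX^*\to[0,1]$ is a \emph{semimeasure} if
$\nu(x)\ge\sum_{a\in\calX}\nu(xa)$ for all $x$. It is a \emph{measure} if
equality always holds and $\nu(\epsilon)=1$. We write
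$\nu(a|x)=\nu(xa)/\nu(x)$.

Throughout, $\calC$ is a countable class of semimeasures with weights
$w_\nu>0$, $\sum_\nu w_\nu\le1$, and the data are drawn from a measure
$\mu\in\calC$. All bounds will be expressed through
\[
  W=\sum_{\nu\ne\mu}\frac{w_\nu}{w_\mu}\ \le\ w_\mu^{-1}-1 .
\]

For a nonnegative vector $u$, put $|u|=\sum_au_a$. Its quadratic, Hellinger,
and Kullback-Leibler distances from a probability vector $p$ are
\[
  s(p,u)=\sum_a(p_a-u_a)^2,\quad
  h(p,u)=\sum_a(\sqrt{p_a}-\sqrt{u_a})^2,\quad
  d(p,u)=\sum_ap_a\ln\frac{p_a}{u_a}.
\]
A term of the form $0\cdot\ln(\ldots)$ is always read as zero. Expanding the
square gives
\begin{equation}\label{eqH}
  h(p,u)=1+|u|-2\sum_a\sqrt{p_au_a}.
\end{equation}

A \emph{history} is a string $x\in\calX^*$ with $\mu(x)>0$. A predictor
$\varphi$ assigns to each history a vector $\varphi(\cdot|x)\in[0,1]^\calX$.
Its total expected Hellinger loss is
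\[
  H(\varphi)=\sum_{t=1}^\infty\mathbf E\,
  h\big(\mu(\cdot|x_{<t}),\varphi(\cdot|x_{<t})\big)
  =\sum_{\text{histories }x}\mu(x)\,h\big(\mu(\cdot|x),\varphi(\cdot|x)\big),
\]
where $x_{<t}$ denotes the first $t-1$ observations. The totals $S(\varphi)$
and $D(\varphi)$ are formed in the same way from $s$ and $d$. A nonnegative
series with finite expectation converges almost surely. Hence
$S(\varphi)<\infty$ implies $\varphi(a|x_{<t})-\mu(a|x_{<t})\to0$ for all
$a\in\calX$, with $\mu$-probability one.

The following comparisons are textbook material. We include proofs for
completeness.

\begin{Lemma}\label{lemDist}
Let $p$ be a probability vector and let $u$ have entries in $[0,1]$. Then
$s(p,u)\le4h(p,u)$. If $|u|=1$, then also $h(p,u)\le d(p,u)$ and
$s(p,u)\le d(p,u)$.
\end{Lemma}

\begin{proof}
The first claim follows from $\sqrt{p_a}+\sqrt{u_a}\le2$, and the second from
\eqref{eqH} and $\ln z\ge2-2/\sqrt z$. For the third, we may assume
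$d(p,u)<\infty$ and discard the coordinates with $u_a=0$. Let $\delta=p-u$ and
$k(\theta)=d(u+\theta\delta,u)$. Then $k(0)=k'(0)=0$, and for $0\le\theta<1$,
\[
  k''(\theta)=\sum_a\frac{\delta_a^2}{u_a+\theta\delta_a}
  \ge\Big(\sum_a|\delta_a|\Big)^2\ge2\sum_a\delta_a^2 .
\]
Here we used Cauchy-Schwarz, and then $2|\delta_a|\le\sum_b|\delta_b|$, which
holds as $\sum_b\delta_b=0$. Integrating twice gives $k(1)\ge s(p,u)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{MDL Predictors}\label{secPred}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Given $x$, MDL selects a model $\nu^x$ that maximizes $w_\nu\nu(x)$. One
exists because the weights are summable, and ties may be broken in any way.
Set
\begin{equation}\label{eqRho}
  \varrho(x)=\max_{\nu\in\calC}\frac{w_\nu}{w_\mu}\,\nu(x)\ \ge\ \mu(x).
\end{equation}
This is the function $\varrho$ of \cite{PH05} divided by $w_\mu$, a factor
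which cancels from all predictions.

\begin{Def}
The \emph{dynamic} and the \emph{static} MDL predictor are
\[
  \varrho(a|x)=\frac{\varrho(xa)}{\varrho(x)}
  \qquad\text{and}\qquad \rs(a|x)=\nu^x(a|x).
\]
Dividing each by its sum over $a\in\calX$ gives the \emph{normalized}
predictors $\rn$ and $\rsn$. (At a history, only the static sum can vanish. In
that case $\rsn(\cdot|x)$ may be any probability vector.)
\end{Def}

\paragraph{The stop symbol.}
For the analysis we use the standard device of assigning the mass lost by a
semimeasure to an extra symbol $\dagger$ (compare \cite{LV97}). Let
$\calY=\calX\cup\{\dagger\}$, put
$\nu(x\dagger)=\nu(x)-\sum_{a\in\calX}\nu(xa)$ for $x\in\calX^*$, and define
$\varrho(x\dagger)$ by \eqref{eqRho}. The predictors are unchanged, and now
every $\nu\in\calC$ satisfies $\sum_{a\in\calY}\nu(xa)=\nu(x)$.

\paragraph{One step of prediction.}
At a fixed history $x$ we abbreviate, for $a\in\calY$,
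\[
  m=\mu(x),\quad R=\varrho(x),\qquad
  p_a=\mu(a|x),\quad q_a=\nu^x(a|x),\quad r_a=\varrho(xa)/R .
\]
The number $Rq_a$ is one of the terms in the maximum defining $\varrho(xa)$.
Also, $\varrho(xa)\le\varrho(x)$, since this holds for every model. Thus
\begin{equation}\label{eqFacts}
  0<m\le R,\qquad q_a\le r_a\le1,\qquad |p|=|q|=1\le|r|,\qquad p_\dagger=0 .
\end{equation}
The static and dynamic predictions are the restrictions of $q$ and $r$ to
$\calX$. Normalizing them means dividing by at most $1$ and $|r|$,
respectively, so
\begin{equation}\label{eqNorm}
  \rsn(a|x)\ge q_a\qquad\text{and}\qquad\rn(a|x)\ge r_a/|r|
  \qquad(a\in\calX).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Static and Dynamic MDL}\label{secAll}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A \emph{potential} is a function $F$ on the strings $x$ and $x\dagger$
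$(x\in\calX^*)$ with $0\le F\le\varrho-\mu$. Its \emph{gain} at $x$ is
\[
  \Delta F(x)=\sum_{a\in\calY}F(xa)-F(x).
\]

\begin{Lemma}\label{lemTel}
For every $n\ge1$, the gains of a potential at the histories of length less
than $n$ add up to at most $W$.
\end{Lemma}

\begin{proof}
These histories form a finite tree $T$ with root $\epsilon$. Let $L$ consist
of the strings $xa\notin T$ with $x\in T$ and $a\in\calY$. The function
$\eta=\sum_{\nu\ne\mu}(w_\nu/w_\mu)\nu$ satisfies $F\le\varrho-\mu\le\eta$ and
$\Delta\eta=0$. Telescoping, first for $F$ and then for $\eta$, gives
\[
  \sum_{x\in T}\Delta F(x)=\sum_{y\in L}F(y)-F(\epsilon)
  \le\sum_{y\in L}\eta(y)=\eta(\epsilon)\le W. \qedhere
\]
\end{proof}

To bound a total loss, it therefore suffices to find a potential whose gain
covers the loss in each step.

\begin{Theorem}\label{thAll}
Each $\varphi\in\{\varrho,\rn,\rs,\rsn\}$ satisfies $H(\varphi)\le2W$ and
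$S(\varphi)\le8W$.
\end{Theorem}

\begin{proof}
Let $F=\varrho-\sqrt{\mu\varrho}$, which is a potential because
$\mu\le\varrho$. If $0\le v\le\varrho(y)$, then
\begin{equation}\label{eqMono}
  F(y)=\sqrt{\varrho(y)}\,\big(\sqrt{\varrho(y)}-\sqrt{\mu(y)}\big)
  \ge\sqrt v\,\big(\sqrt{\varrho(y)}-\sqrt{\mu(y)}\big)
  \ge v-\sqrt{\mu(y)\,v}.
\end{equation}
Fix a history $x$, and let $u$ be one of the vectors $q$, $r$, $r/|r|$. By
\eqref{eqFacts}, we have $u_a\le r_a$ and $|u|\ge1$. So we may apply
\eqref{eqMono} with $y=xa$ and $v=Ru_a$. Summing over $a\in\calY$ and
subtracting $F(x)=R-\sqrt{mR}$ yields
\begin{equation}\label{eqKey}
\begin{split}
  \Delta F(x)&\ \ge\ R\,(|u|-1)+\sqrt{mR}\,\Big(1-\sum_a\sqrt{p_au_a}\Big)\\
  &\ =\ \big(R-\tfrac12\sqrt{mR}\big)(|u|-1)+\tfrac12\sqrt{mR}\;h(p,u)
  \ \ge\ \tfrac12\,\mu(x)\,h(p,u),
\end{split}
\end{equation}
by \eqref{eqH} and $R\ge m$.

The Hellinger loss of each predictor at $x$ is at most $h(p,u)$ for one of
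these three $u$. For $\rs$ and $\varrho$, we just omit the term $a=\dagger$.
For $\rsn$ and $\rn$, we use \eqref{eqNorm} and $p_\dagger=0$ in the formula
$h(p,u)=2-2\sum_a\sqrt{p_au_a}$, valid for probability vectors. Lemma
\ref{lemTel} now gives $H(\varphi)\le2W$, and $s\le4h$ gives
$S(\varphi)\le8W$.
\end{proof}

In particular, all four predictors converge almost surely. The class from
\cite[Ex.~8]{PH05} shows that the Hellinger bound can hold with equality.

\begin{Example}\label{exStatic}
Take $N\ge2$ measures on binary sequences, each of weight $1/N$, so that
$W=N-1$. Let $\mu$ be concentrated on $1^\infty$, and $\nu_i$ on
$1^{i-1}0^\infty$ for $1\le i<N$. Break ties in the order
$\nu_1,\ldots,\nu_{N-1},\mu$. At the history $1^{i-1}$ with $i<N$, static MDL
selects $\nu_i$ and predicts the wrong symbol with certainty. Each such step
costs 2, so $H(\rs)=H(\rsn)=2W$.
\end{Example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
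\section{Normalized Dynamic MDL}\label{secKL}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In Example \ref{exStatic}, static MDL has infinite Kullback-Leibler loss. For
normalized dynamic MDL this loss is always finite, as we see by using a
logarithm in place of the square root.

\begin{Theorem}\label{thKL}
We have $D(\rn)\le W$, and hence $S(\rn)\le W$ and $H(\rn)\le W$.
\end{Theorem}

\begin{proof}
Let $G=\varrho-\mu-\mu\ln(\varrho/\mu)$. This is a potential, since
$0\le\ln z\le z-1$ for $z\ge1$. At a history $x$, substitute $\mu(xa)=mp_a$
and $\varrho(xa)=Rr_a$, and use $R\ge m$ and $|r|-1\ge\ln|r|\ge0$:
\[
  \Delta G(x)=R\,(|r|-1)+m\sum_ap_a\ln\frac{p_a}{r_a}
  \ \ge\ m\sum_ap_a\ln\frac{p_a}{r_a/|r|}.
\]
By \eqref{eqNorm} and $p_\dagger=0$, the right side is at least
$\mu(x)\,d\big(\mu(\cdot|x),\rn(\cdot|x)\big)$. Now apply Lemmas \ref{lemTel}
and \ref{lemDist}.
\end{proof}

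Since $W<w_\mu^{-1}$, Theorems \ref{thAll} and \ref{thKL} contain the result
we set out to prove.

\begin{Cor}[{Poland and Hutter \cite[Thm.~7 and Cor.~14]{PH05}}]
For every countable class of semimeasures containing the true measure $\mu$,
\[
  S(\varphi)\le c\,w_\mu^{-1}\qquad\text{and}\qquad
  H(\varphi)\le c\,w_\mu^{-1},
\]
where $c=2,8,21,32$ for $\varphi=\rn,\varrho,\rs,\rsn$, respectively.
Moreover, $S(\rn)\le D(\rn)\le w_\mu^{-1}+\ln w_\mu^{-1}$. All four predictors
converge to the true conditional probabilities with $\mu$-probability one.
\end{Cor}

\begin{Example}
The constant in $D(\rn)\le W$ cannot be lowered. Modify Example
\ref{exStatic} by making $\nu_i$ uniform on the $k$ sequences $1^j0^\infty$
with $(i-1)k\le j<ik$. For $0\le j<kW$ we have $\varrho(1^j1)=1$ and
$\varrho(1^j0)=1/k$, and later predictions are exact. Therefore
$D(\rn)=kW\ln(1+1/k)$, which tends to $W$ as $k\to\infty$.
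\end{Example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications}\label{secApp}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Classification and Universal Induction}

Two of the applications in \cite{PH05} are special cases of our setting and
inherit the new constants. In classification, a model is a distribution on the
labels $\calX$ that depends on an input. Once the input sequence is fixed,
each model becomes a measure on label sequences. (Models which then coincide
are kept as separate members of $\calC$; this does not affect the proofs.) In
universal induction, $\calC$ consists of all lower semicomputable
semimeasures, and the bounds hold for every computable measure $\mu$.

\subsection{Approximate MDL}

Li, Mao, Teng, and Yang \cite{LMTY26} allow the learner to miss the shortest
description by up to $C\ge0$ bits. For classes of measures and the standard
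penalty, they obtain $S\le336\cdot2^Cw_\mu^{-1}$. Comparing each rival with
$\mu$ separately, as they do, we get the following.

\begin{Cor}
Suppose that at every history $x$, the predictor $\varphi$ outputs
$\nu(\cdot|x)$ for some $\nu\in\calC$ with $w_\nu\nu(x)\ge2^{-C}w_\mu\mu(x)$.
Then $H(\varphi)\le2\cdot2^CW$ and $S(\varphi)\le8\cdot2^CW$.
\end{Cor}

\begin{proof}
Fix $\nu\ne\mu$. Run static MDL on $\{\mu,\nu\}$ with weights $2^{-C}w_\mu$
and $w_\nu$, breaking ties in favor of $\nu$. It selects $\nu$ whenever
$\varphi$ does. By Theorem \ref{thAll}, these histories contribute at most
$2\cdot2^Cw_\nu/w_\mu$ to $H(\varphi)$. Sum over $\nu\ne\mu$, noting that
selecting $\mu$ costs nothing, and use $s\le4h$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{secDisc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The proof consists of one telescoping sum and two one-step estimates, each of
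which compares a predictor directly with the truth. Several parts of the
original argument are no longer needed: the lemma that the Bayes mixture minus
the two-part estimator is a semimeasure, the two theorems controlling the
normalizers \cite[Lem.~4, Thms.~9 and~12]{PH05}, and the three applications of
the triangle inequality. Theorem \ref{thAll}, which alone gives convergence of
all four predictors, does not use the Kullback-Leibler distance at all.

Why does the potential $F$ work? Write $\beta_\nu=(w_\nu/w_\mu)\nu$. In each
step, the geometric mean $\sqrt{\mu\beta_\nu}$ loses a fraction of its mass
equal to half the Hellinger distance between the predictions of $\mu$ and
$\nu$ on $\calY$. Adding up these losses model by model leads to the bound
$2\sum_{\nu\ne\mu}\sqrt{w_\nu/w_\mu}$, which may be infinite. Inflating the
penalty is one way to make this sum converge. But the mass of $\beta_\nu$ is
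conserved, so the same losses are gains of $\beta_\nu-\sqrt{\mu\beta_\nu}$,
and \eqref{eqMono} shows that
\[
  F=\max_{\nu\in\calC}\big(\beta_\nu-\sqrt{\mu\beta_\nu}\big),
\]
with the maximum attained by the model that MDL selects. A maximum gains at
least as much as the member attaining it, so a change of model can only help.
Finally, $F$ is bounded by $\sum_{\nu\ne\mu}\beta_\nu$, in which the weights
enter linearly. This is why $\sum_\nu w_\nu\le1$ is the only condition needed
on the prior.

\begin{thebibliography}{LMTY26}\small

\bibitem[BC91]{BC91}
A.~R. Barron and T.~M. Cover. Minimum complexity density estimation.
\emph{IEEE Trans. Inform. Theory}, 37(4):1034--1054, 1991.

\bibitem[HM07]{HM07}
M.~Hutter and A.~Muchnik. On semimeasures predicting Martin-L\"of random
sequences. \emph{Theoret. Comput. Sci.}, 382(3):247--261, 2007.

\bibitem[Hut09]{Hut09}
M.~Hutter. Discrete MDL predicts in total variation. In \emph{Advances in
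Neural Information Processing Systems 22}, pages 817--825, 2009.

\bibitem[Kak48]{Kak48}
S.~Kakutani. On equivalence of infinite product measures.
\emph{Ann. of Math.}, 49:214--224, 1948.

\bibitem[LMTY26]{LMTY26}
Q.~Li, X.~Mao, S.-H. Teng, and G.~Yang. Prediction under imperfect
compression: A theory of approximate MDL. arXiv:2606.04834, 2026.

\bibitem[LV97]{LV97}
M.~Li and P.~M.~B. Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity
and Its Applications}. Springer, 2nd edition, 1997.

\bibitem[Mil20]{Mil20}
A.~Milovanov. Predictions and algorithmic statistics for infinite sequences.
arXiv:2005.03467, 2020.

\bibitem[PH04]{PH04}
J.~Poland and M.~Hutter. Convergence of discrete MDL for sequential
prediction. In \emph{17th Annual Conference on Learning Theory (COLT)}, pages
300--314, 2004.

\bibitem[PH05a]{PH05}
J.~Poland and M.~Hutter. Asymptotics of discrete MDL for online prediction.
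\emph{IEEE Trans. Inform. Theory}, 51(11):3780--3795, 2005. Statement numbers
refer to arXiv:cs/0506022.

\bibitem[PH05b]{PH05b}
J.~Poland and M.~Hutter. Strong asymptotic assertions for discrete MDL in
regression and classification. arXiv:math/0502315, 2005.

\bibitem[Pol06]{Pol06}
J.~Poland. Consistency theorems for discrete Bayesian learning. Technical
Report TCS-TR-A-06-23, Hokkaido University, 2006.

\bibitem[Ris78]{Ris78}
J.~Rissanen. Modeling by shortest data description.
\emph{Automatica}, 14:465--471, 1978.

\bibitem[Sol78]{Sol78}
R.~J. Solomonoff. Complexity-based induction systems: Comparisons and
convergence theorems. \emph{IEEE Trans. Inform. Theory}, 24:422--432, 1978.

\bibitem[Vov87]{Vov87}
V.~G. Vovk. On a randomness criterion.
\emph{Soviet Math. Dokl.}, 35(3):656--660, 1987.

\bibitem[WB68]{WB68}
C.~S. Wallace and D.~M. Boulton. An information measure for classification.
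\emph{Computer Journal}, 11(2):185--194, 1968.

\end{thebibliography}

\end{document}
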